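# How Much Spatial Smoothness Does Causal Tensor Completion Need? Sharp Thresholds for Average Effects under Logistic Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Reich and Yang (2026) estimate the effects of several exposures on several outcomes with a Tucker model. Its unmeasured spatial factors have graph-Fourier coefficients that decay like $j^{-a}$, with $a>1$. We determine how far this exponent can be lowered. We assume a multinomial logit for exposure, bounded and non-collinear factors, i.i.d. sub-Gaussian errors, and a fixed number of outcomes exceeding the number of latent factors.

If the outcome loadings have full rank at even one exposure level, average treatment effects can be estimated at rate $N^{-1/2}$ for every $a>1/2$, on every graph. It suffices that $o(N)$ eigenvectors approximate the confounder with an error tending to zero, however slowly. For $a<1/2$, no estimator is uniformly consistent.

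If the levels have full rank jointly but none does alone, then for almost every choice of logit coefficients some effect has minimax error at least of order $N^{1-2a}/\log N$ for $1/2<a<1$. This holds on cycles and square tori without covariates, even with noiseless outcomes and known coefficients. The root-$N$ threshold there is exactly $3/4$. Under a tail-energy form of the decay condition, the lower bound holds on every graph, with covariates and without the logarithm.

## 1 Introduction

Studies of environmental mixtures often record many health outcomes for each geographic unit, but only under the one exposure combination that the unit received. Unmeasured features of place may drive both exposure and health. Zhou, Reich and Yang (2026), henceforth ZRY, address this problem for PFAS in drinking water. They place the potential outcomes in a low-rank tensor and expand its unmeasured unit factors in Laplacian eigenvectors. They then fit a multinomial logit to the estimated factors and apply augmented inverse probability weighting.

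Their theory assumes that the $j$th eigenvector coefficient decays like $j^{-a}$, with $a>1$. Root-$N$ estimation further requires the product of two nuisance errors to be $o(N^{-1/2})$, and their displayed completion bound does not vanish when the number of outcomes is fixed. In this paper we ask which of these requirements belong to the problem itself.

Semiparametric theory suggests two answers. The exponent $a$ corresponds to smoothness $a-1/2$ per dimension. Thus $a>1$ is the range in which both nuisance functions can be learned faster than $N^{-1/4}$, as in double machine learning (Chernozhukov et al., 2018; Gilbert et al., 2021). For unrelated Hölder nuisance functions, smoothness $1/4$ per dimension is necessary (Robins et al., 2009), which corresponds to $a=3/4$. McClean et al. (2024) study estimators that reach this boundary for a related functional. Recent limits on spatial confounding concern a regression slope between random fields (Datta and Stein, 2025; Huang, 2026) or identification under parametric spatial covariances (Tang et al., 2026). None of these limits accounts for the feature of ZRY's model that matters here: the same few factors drive exposure and all the outcomes.

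That feature connects the problem to proxy methods. Proximal inference uses designated negative controls (Miao et al., 2018; Cui et al., 2024), including in spatial settings (Faruque et al., 2026). Abadie et al. (2024) use a growing number of measurements per unit. The closest idea is that of Zhou, Tang, Kong and Wang (2024), who identify effects from conditionally independent outcomes that all respond to exposure. Their nonparametric result needs a rank condition at every exposure level, and an ordering condition that matches latent states across levels. We need full rank at only one level, and the graph does the matching.

We make three contributions. First, under a logit exposure model and the regularity conditions of Section 2, one exposure level with full-rank loadings removes every rate condition on the confounder (Theorem 1). We call this level an *anchor*. It need not be known, and it need not be one of the levels being compared. Second, without an anchor we construct pairs of confounder distributions that give exactly the same data but different effects (Theorem 2). On cycles and tori without covariates we attain the resulting rate (Theorem 3). Third, we show that Theorem 1 fails below $a=1/2$, and that it can fail when the log-odds are nonlinear in the factors (Theorem 4).

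On cycles and square tori without covariates, and with unknown loadings, the minimax errors are as follows.

| | $a<1/2$ | $1/2<a<3/4$ | $a\ge 3/4$ |
|---|---|---|---|
| An anchor exists | constant | $N^{-1/2}$ | $N^{-1/2}$ |
| Full rank jointly, but no anchor | constant | $N^{1-2a}$, up to $\log N$ | $N^{-1/2}$ |

Section 2 gives the model and the estimator, Section 3 states the bounds, and Section 4 discusses them. All proofs are in the Supplement.

## 2 Spatial Causal Tensor Model

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|f\|_N^2=N^{-1}\sum_i|f_i|^2$. The $r$th singular value of $B$ is $\sigma_r(B)$. The $N$ units are the vertices of a known connected graph. Its normalized Laplacian $Q$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_j$. On cycles and square tori we use the real Fourier basis, whose entries are at most $\sqrt{2/N}$ in absolute value.

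The dimensions $q,r,L,O$ below are fixed, with $L\ge2$. Positive constants $c,C$ may depend on these dimensions, on a bound $M\ge1$, and on $a$. They do not depend on $N$ or the graph.

### 2.2 Potential Outcomes and Exposure Slices

Unit $i$ has measured covariates $z_i\in\mathbb R^q$, whose first coordinate is 1, and unmeasured factors $s_i\in\mathbb R^r$. Both are nonrandom and form the rows of $Z$ and $S$. "Without covariates" means $q=1$. The $O$ potential outcomes at exposure level $\ell\in\{1,\dots,L\}$ are

$$\mathcal Y_{i\ell\cdot}=\mathcal Y^*_{i\ell\cdot}+\mathcal E_{i\ell\cdot},\qquad \mathcal Y^*_{i\ell\cdot}=H_\ell z_i+B_\ell s_i. \tag{1}$$

We observe the level $A_i$ and the vector $y_i=\mathcal Y_{iA_i\cdot}$, and we put $D_{i\ell}=1\{A_i=\ell\}$. For $\ell<L$, the target and its minimax error over a class $\mathcal P$ are

$$\theta_{\ell o}=\frac1N\sum_i(\mathcal Y^*_{i\ell o}-\mathcal Y^*_{iLo}),\qquad \mathcal R_{\ell o}(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_{\ell o}|.$$

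ZRY take $\mathcal Y^*=\mathcal G\times_1(Z\eta_Z+S\eta_S)\times_2U_2\times_3U_3$, with Tucker ranks $(r_1,r_2,r_3)$. Define the *exposure slice* $G_\ell=\sum_k(U_2)_{\ell k}\mathcal G_{\cdot k\cdot}$, an $r_1\times r_3$ matrix. Their model is then a case of (1), with $r=r_1$ and $B_\ell=U_3G_\ell^\top\eta_S^\top$.

When $\eta_S$ is invertible, $B_\ell$ has the rank of $G_\ell$, and the stack of all the $B_\ell$ has rank $r$. We write $V_\ell\subseteq\mathbb R^r$ for the row space of $B_\ell$.

### 2.3 Assumptions

**Assumption 1 (Sampling and latent ignorability).** The $A_i$ are independent. The entries of $\mathcal E$ are i.i.d., centered and independent of the $A_i$. Their cumulant function $K(\tau)=\log\mathbb Ee^{\tau\mathcal E_{111}}$ is at most $M^2\tau^2/2$.

The error law is otherwise unknown.

**Assumption 2 (Logistic exposure).** The probability $\pi_{i\ell}=\mathbb P(A_i=\ell)$ is proportional to $\exp(\kappa_\ell\cdot z_i+\gamma_\ell\cdot s_i)$, with $\kappa_L=0$ and $\gamma_L=0$.

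This is the exposure model that ZRY fit. We assume that it is correct.

**Assumption 3 (Bounded, non-collinear factors).** All entries of $z_i,s_i,H_\ell,B_\ell,\kappa_\ell,\gamma_\ell$ lie in $[-M,M]$. With $w_i=(z_i,s_i)$, we have $N^{-1}\sum_iw_iw_i^\top\succeq M^{-1}I$.

Assumption 3 plays the role of incoherence. With Assumption 2 it also gives positivity: $\pi_{i\ell}\ge p$ for a constant $p>0$.

**Assumption 4 (Anchor).** For at least one level $\ell$, $\sigma_r(B_\ell)\ge1/M$.

For a generic Tucker core, a slice of rank $r_1$ exists exactly when $r_3\ge r_1$. We study the problem both with and without Assumption 4.

We use three spatial conditions. The first two apply to each column $f$ of $S$:

$$|\phi_j\cdot f|\le M\sqrt N\,j^{-a}\quad\text{for all }j, \tag{D$_a$}$$

$$\sum_{j>k}(\phi_j\cdot f)^2\le M^2N\,k^{1-2a}\quad\text{for all }k\ge1. \tag{T$_a$}$$

Condition (D$_a$) is ZRY's Assumption 4, with $a$ equal to their $\alpha/\beta$. The factor $\sqrt N$ appears because our columns have entries of order one rather than unit length. For $a>1/2$, (D$_a$) implies (T$_a$) after a change of $M$.

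The third condition involves no rate. It asks for a known orthogonal projection $P$ such that

$$PZ=Z,\qquad \operatorname{rank}P\le\delta N,\qquad \|(I-P)S\|_F^2\le\delta N. \tag{P$_\delta$}$$

### 2.4 An Estimator in Three Steps

The estimator uses $r$, $M$ and $P$, and it never estimates $S$. Fix an outcome $o$.

**Step 1: Find an anchor and learn the error law.** For each $\ell$, regress $y_i$ on $z_i$ among units with $A_i=\ell$, obtaining a coefficient matrix $\hat F_\ell$. Form

$$N^{-1}\sum_iD_{i\ell}(y_i-\hat F_\ell z_i)(y_i-\hat F_\ell z_i)^\top.$$

Subtract its smallest eigenvalue times the identity, and call the result $\hat\Omega_\ell$. Choose a level $h$ and a set $\mathcal I$ of $r$ outcomes to maximize $\lambda_{\min}((\hat\Omega_h)_{\mathcal{II}})$. Put $x_i=(z_i,y_{i\mathcal I})\in\mathbb R^d$, where $d=q+r$.

Let $\hat v$ be a unit null vector of $\hat\Omega_h$, and let $j$ maximize $|\hat v_j|$. Estimate $K'$ by

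$$\hat K'(\tau)=\frac{\sum_iD_{ih}\,\hat v\cdot(y_i-\hat F_hz_i)\,e^{\tau y_{ij}}}{\hat v_j\sum_iD_{ih}e^{\tau y_{ij}}}. \tag{2}$$

For $t\in\mathbb R^d$, put $\hat n(t)=(0,\dots,0,\hat K'(t_{q+1}),\dots,\hat K'(t_d))$.

**Step 2: Calibrate the anchor to each level.** For each $\ell$ and $\zeta=(t,b)\in\mathbb R^{2d}$, define

$$\psi_i(\zeta)=\begin{pmatrix}D_{ih}e^{t\cdot x_i}-D_{i\ell}\\ D_{ih}e^{t\cdot x_i}\,b\cdot x_i-D_{i\ell}y_{io}\end{pmatrix},\qquad J(\zeta)=\frac1N\sum_{i\ne i'}P_{ii'}\,\psi_i(\zeta)\cdot\psi_{i'}(\zeta).$$

Let $(\hat t_\ell,\hat b_\ell)$ minimize $J$ over the grid $N^{-1/2}\mathbb Z^{2d}\cap[-R,R]^{2d}$, where $R$ is a sufficiently large constant.

**Step 3: Correct for the errors and average.** With $\iota=(1,0,\dots,0)$, put

$$\hat m_\ell=\hat b_\ell+\{\hat b_\ell\cdot\hat n(\hat t_\ell)\}\iota,\qquad \hat u=\frac1N\sum_i\sum_{\ell=1}^LD_{ih}e^{\hat t_\ell\cdot x_i}\{x_i-\hat n(\hat t_\ell)\}.$$

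Report $\hat\theta_{\ell o}=(\hat m_\ell-\hat m_L)\cdot\hat u$, truncated to $[-2dM^2,2dM^2]$. Report zero if any quantity is undefined.

The ingredients have precedents. Equation (2) adapts the identity of Kotlarski (1967). Calibration on instruments comes from work on nonignorable nonresponse (Kott and Chang, 2010; Wang et al., 2014). McCaffrey et al. (2013) study weighting with mismeasured covariates. Deleting the diagonal in $J$ is the jackknife device for many instruments (Angrist et al., 1999; Newey and Windmeijer, 2009).

## 3 Theoretical Properties

### 3.1 With an Anchor

**Theorem 1 (Root-$N$ estimation without a rate condition).** Let $O>r$. There are constants $R$, $\delta>0$ and $C$, depending only on $M,q,r,L,O$, such that Assumptions 1–4 and (P$_\delta$) imply

$$\mathbb E(\hat\theta_{\ell o}-\theta_{\ell o})^2\le C/N\qquad\text{for all }\ell,o.$$

In particular, let $P$ project onto the span of $Z$ and the first $\lfloor\sqrt N\rfloor$ eigenvectors. For every $a>1/2$ and all large $N$, the bound holds on every graph under Assumptions 1–4 and either (D$_a$) or (T$_a$).

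The order $N^{-1/2}$ is optimal. With standard Gaussian errors, moving one intercept by $c/\sqrt N$ changes the effect by that amount, at Kullback–Leibler divergence at most $c^2/2$.

The reason no approximation rate appears is that, at the correct parameter, $\psi_i$ has mean zero at every unit. The eigenvectors serve only to detect a wrong parameter. The part of $S$ that they miss therefore causes no bias.

### 3.2 Without an Anchor

The next bound is local. It holds around any admissible confounder, with everything except $S$ known.

**Theorem 2 (Lower bound).** Fix the coefficients $H_j,B_j,\kappa_j,\gamma_j$ and a contrast $(\ell,o)$ such that

$$\gamma_j\notin V_j\ \text{ for all }j<L,\qquad \text{row }o\text{ of }B_\ell\text{ is not in }V_L. \tag{3}$$

Take any error law, including zero errors, and any $Z,S^0$ for which Assumptions 1–3 hold with constant $M$. Suppose that $S^0$ satisfies the spatial condition named below, also with constant $M$. Let $\mathcal P$ consist of the models obtained by replacing $S^0$ with any $S$ that satisfies Assumption 3 and that spatial condition with constant $2M$. The following bounds hold for large $N$, with constants that may also depend on the fixed coefficients.

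(a) Under (T$_a$) with $1/2<a<1$, on any graph,
$$\mathcal R_{\ell o}(\mathcal P)\ge cN^{1-2a}.$$

(b) Under (D$_a$) with $0<a<1$ and $q=1$, on any regular graph with $\max_{i,j}|\phi_j(i)|\le M/\sqrt N$,
$$\mathcal R_{\ell o}(\mathcal P)\ge c\min\{1,\ N^{1-2a}/\log N\}.$$

Suppose that no $B_j$ has rank $r$ but their stack does. Every $V_j$ is then a proper subspace, so the first part of (3) holds for almost every $\gamma$. The second part holds for some contrast, because the $V_j$ together span $\mathbb R^r$. Some condition on $\gamma$ is needed, since $\gamma=0$ means that $S$ does not confound.

Theorem 2 allows any numbers of outcomes and exposure levels. Many levels that each reveal a different part of $s_i$ cannot replace one level that reveals all of it.

**Theorem 3 (Matching upper bound).** Let the graph be a cycle or a square torus, and let $q=1$ and $1/2<a<1$. Under Assumptions 1–3 and (T$_a$), a matching estimator $\tilde\theta_{\ell o}$ with no tuning parameter satisfies

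$$\mathbb E|\tilde\theta_{\ell o}-\theta_{\ell o}|\le C(N^{-1/2}+N^{1-2a}).$$

The rate in Theorem 3 is the familiar one for two smooth nuisance functions on a regular design. Its role is to show that Theorem 2 is sharp.

**Corollary 1 (Dichotomy).** Consider cycles or square tori, with $q=1$, $O>r$ and $a>1/2$. Fix loadings $B_1,\dots,B_L$ whose stack has rank $r$. For $M$ large enough, let $\mathcal P$ contain all models with these loadings that satisfy Assumptions 1–3 and (D$_a$). Then $\sqrt N\max_{\ell,o}\mathcal R_{\ell o}(\mathcal P)$ stays bounded if and only if some $B_\ell$ has rank $r$ or $a\ge3/4$. The estimators that attain this rate do not use the loadings.

### 3.3 Limits of the Anchored Result

**Theorem 4.** Let $q=1$ and $O\ge r$. The following statements hold for large $N$, even with zero errors.

(a) If $0<a<1/2$ and $M$ is large enough, then on every graph $\mathcal R_{11}\ge c$ under Assumptions 1–4 and (D$_a$).

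(b) Let $r=1$ and let the graph be a cycle. For every $\delta\in(0,1)$ there are $k$ and $M$ such that $\mathcal R_{11}\ge c$ under Assumptions 1–4 and (P$_\delta$), where $P$ projects onto the first $k$ eigenvectors.

(c) Let $r=1$ and $1/2<a<1$, let the graph be a cycle, and let $M$ be large enough. There is a fixed function $\chi\in C_c^\infty(\mathbb R)$ with the following property. If $s_i$ is replaced by $\chi(s_i)$ in Assumption 2, then $\mathcal R_{11}\ge cN^{1-2a}/\log N$ under Assumptions 1–4 and (D$_a$).

Part (a) shows that the exponent $1/2$ cannot be lowered. By part (b), no fixed share of spatially explained variation, even 99%, suffices regardless of overlap. Hence $\delta$ in Theorem 1 must depend on $M$. Part (c) shows that a merely smooth exposure model is not enough.

## 4 Discussion

Under logistic exposure, the smoothness needed for root-$N$ estimation depends on the ranks of the individual exposure slices. One full-rank slice lowers the threshold to $1/2$, below both the product-rate threshold and the threshold for unrelated nuisance functions. Without such a slice, the threshold on cycles and tori is $3/4$.

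This distinction bears on rank selection. In their PFAS analysis, ZRY select $r_1=8$ and search over $r_3\le5$. If all eight factors have linearly independent unmeasured parts, there is no anchor, and Theorem 1 does not apply. This does not contradict their analysis, which assumes $a>1$. It does suggest that an added outcome is most useful when it loads on a direction that the existing outcomes miss.

Our results have several limitations. The estimator of Theorem 1 is not doubly robust, and its constants may be large. We prove neither asymptotic normality nor efficiency. Theorem 3 covers only cycles and tori without covariates. Under (D$_a$), a logarithmic gap remains in the unanchored rate, and the anchored endpoint $a=1/2$ is unresolved.

## Supplementary Material

### Supplement A: Proof of Theorem 1

**Lemma 1 (Uniform deviations).** Let $\Xi\subset\mathbb R^k$ be a fixed cube. Let $f_1,\dots,f_N$ be independent smooth random functions with $\mathbb E\sup_\Xi|\partial^\alpha f_i|^2\le C$ for $|\alpha|\le k+1$. Let $T$ be either $N^{-1}\sum_if_i$ or $N^{-1}\sum_{i\ne i'}P_{ii'}f_if_{i'}$. Then

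$$\mathbb E\sup_\Xi\big(|T-\mathbb ET|^2+|\nabla(T-\mathbb ET)|^2\big)\le C/N.$$

*Proof.* Sobolev's inequality gives $\sup_\Xi|f|^2\le C\sum_{|\alpha|\le k}\int_\Xi|\partial^\alpha f|^2$. It therefore suffices to show that each derivative of $T$ of order at most $k+1$ has variance at most $C/N$ at each point. This is immediate for the average.

For the quadratic statistic, let $P^\circ$ be $P$ with its diagonal removed. Then $\|P^\circ\|\le1$ and $\|P^\circ\|_F^2\le N$. Each derivative is a finite sum of terms $N^{-1}f^\top P^\circ g$, where the pairs $(f_i,g_i)$ are independent and have bounded second moments. Split $f$ and $g$ into means and centered parts $\tilde f,\tilde g$. The two linear terms of $f^\top P^\circ g$ have variance at most $C(|P^\circ\mathbb Ef|^2+|P^\circ\mathbb Eg|^2)\le CN$. The remaining term satisfies

$$\mathbb E(\tilde f^\top P^\circ\tilde g)^2=\sum_{i\ne i'}P_{ii'}^2\big(\mathbb E\tilde f_i^2\,\mathbb E\tilde g_{i'}^2+\mathbb E[\tilde f_i\tilde g_i]\,\mathbb E[\tilde f_{i'}\tilde g_{i'}]\big)\le CN.\qquad\square$$

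We apply Lemma 1 only to sums of products of indicators, polynomials and exponentials of linear forms in $(z_i,y_i)$. Assumptions 1 and 3 supply the required moments.

Call a pair $(h,\mathcal I)$ *good* if the rows $\mathcal I$ of $B_h$ satisfy $\sigma_r(B_{h,\mathcal I})\ge c_0$. The next lemma fixes $c_0$. Let $\xi_1$ be the largest deviation from its mean, over $\ell$, of the matrix $N^{-1}\sum_iD_{i\ell}(z_i,y_i)(z_i,y_i)^\top$. Then $\mathbb E\xi_1^2\le C/N$.

**Lemma 2 (Selection).** There are constants $c_0,c>0$ and bounded nonrandom matrices $E_\ell$ such that, when $\xi_1\le c$, the selected pair is good and

$$\|\hat F_h-H_h-B_hE_h\|+|B_h^\top\hat v|\le C\xi_1.$$

*Proof.* The matrix $N^{-1}\sum_i\pi_{i\ell}w_iw_i^\top$ has eigenvalues in $[p/M,C]$. So does the Schur complement $\Sigma_\ell$ of its $z$-block. Put

$$E_\ell=\Big(\sum_i\pi_{i\ell}s_iz_i^\top\Big)\Big(\sum_i\pi_{i\ell}z_iz_i^\top\Big)^{-1}.$$

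Apply Step 1 to the expected moment matrix. The regression coefficient is $H_\ell+B_\ell E_\ell$. The residual matrix is $B_\ell\Sigma_\ell B_\ell^\top$ plus a multiple of the identity. Since $O>r$, subtracting the smallest eigenvalue leaves exactly $\Omega_\ell=B_\ell\Sigma_\ell B_\ell^\top$. These operations are uniformly Lipschitz near the expected moment matrix. Thus $\hat F_\ell$ and $\hat\Omega_\ell$ have errors at most $C\xi_1$ when $\xi_1\le c$.

Next, $\lambda_{\min}((\Omega_\ell)_{\mathcal{II}})$ lies between constant multiples of $\sigma_r(B_{\ell,\mathcal I})^2$. At an anchor, the Cauchy–Binet formula gives $\sum_{\mathcal I}\det(B_{\ell,\mathcal I})^2\ge M^{-2r}$. As the entries are bounded, some $\sigma_r(B_{\ell,\mathcal I})$ is bounded below. The empirical maximizer is therefore good if $c_0$ and $c$ are small enough.

Finally, $c|B_h^\top\hat v|\le|\Omega_h\hat v|=|(\Omega_h-\hat\Omega_h)\hat v|\le C\xi_1$. $\square$

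Now fix a nonrandom good pair, and put $u_i=(z_i,\mathcal Y^*_{ih\mathcal I})$. This vector is the image of $w_i$ under a bounded block-triangular matrix with bounded inverse. The matrix $U$ with rows $u_i$ therefore satisfies

$$|u_i|\le C,\qquad \|Ux\|_N\ge c|x|,\qquad \|(I-P)Ux\|_N\le C\sqrt\delta\,|x|\quad(x\in\mathbb R^d). \tag{4}$$

For the same reason, there are bounded vectors $g_\ell,m_\ell$ with

$$\pi_{i\ell}/\pi_{ih}=e^{g_\ell\cdot u_i},\qquad \mathcal Y^*_{i\ell o}=m_\ell\cdot u_i.$$

Let $\Lambda(t)=\sum_{j>q}K(t_j)$, $n(t)=\nabla\Lambda(t)$ and $g(t)=t+\Lambda(t)\iota$. Since $\iota\cdot u_i=1$,

$$\mathbb E[D_{ih}e^{t\cdot x_i}]=\pi_{ih}e^{g(t)\cdot u_i},\qquad \mathbb E[D_{ih}e^{t\cdot x_i}x_i]=\pi_{ih}e^{g(t)\cdot u_i}\{u_i+n(t)\}. \tag{5}$$

The function $\Lambda$ does not depend on the first coordinate, so $g$ has inverse $x\mapsto x-\Lambda(x)\iota$. By Assumption 1, the maps $g$, $g^{-1}$ and $n$ are Lipschitz on bounded sets, uniformly over the error law. Define

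$$t_\ell^*=g^{-1}(g_\ell),\qquad b_\ell^*=m_\ell-\{m_\ell\cdot n(t^*_\ell)\}\iota.$$

Choose $R$ so that these vectors have entries in $[-R+1,R-1]$ for every good pair. Because $\iota\cdot n=0$, the definitions and (5) give

$$m_\ell=b_\ell^*+\{b_\ell^*\cdot n(t_\ell^*)\}\iota,\qquad \sum_\ell\mathbb E\big[D_{ih}e^{t_\ell^*\cdot x_i}\{x_i-n(t_\ell^*)\}\big]=\sum_\ell\pi_{i\ell}u_i=u_i. \tag{6}$$

**Lemma 3 (Calibration).** If $\delta$ is small enough, Step 2 run with a fixed good pair satisfies $\mathbb E|(\hat t_\ell,\hat b_\ell)-(t_\ell^*,b_\ell^*)|^2\le C/N$.

*Proof.* We first show that $P$ detects weighted linear functions of $u_i$. Suppose $f_i=\omega_i\,u_i\cdot x$ with $c\le\omega_i\le C$. By (4),

$$N^{-1}(Pf)\cdot Ux=N^{-1}f\cdot Ux-N^{-1}f\cdot(I-P)Ux\ge(c-C\sqrt\delta)|x|^2.$$

For small $\delta$, the Cauchy–Schwarz inequality yields

$$\|Pf\|_N\ge c|x|, \tag{7}$$

with $c$ independent of $\delta$.

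Write $\bar\psi_i=\mathbb E\psi_i$ and $\zeta^*=(t^*,b^*)$, dropping the subscript $\ell$. By (5) and the mean value theorem, the first component is

$$\bar\psi_{i1}(t)=\pi_{ih}\big(e^{g(t)\cdot u_i}-e^{g(t^*)\cdot u_i}\big)=\omega_i\,u_i\cdot\{g(t)-g(t^*)\},$$

with $c\le\omega_i\le C$ throughout the cube. Hence $\|P\bar\psi_{\cdot1}\|_N\ge c|t-t^*|$ by (7).

At $t=t^*$, the second component is

$$\bar\psi_{i2}(t^*,b)=\pi_{i\ell}\,u_i\cdot\{I+\iota\,n(t^*)^\top\}(b-b^*).$$

The matrix in braces has the bounded inverse $I-\iota\,n(t^*)^\top$. By (7) and Lipschitz continuity in $t$,

$$\|P\bar\psi_{\cdot2}(t,b)\|_N\ge c|b-b^*|-C|t-t^*|.$$

The two bounds together give $\|P\bar\psi(\zeta)\|_N\ge c_1|\zeta-\zeta^*|$ on the whole cube. Also $|\bar\psi_i(\zeta)|\le C_1|\zeta-\zeta^*|$, because $\bar\psi_i(\zeta^*)=0$.

By independence, the mean of $J$ is

$$\bar J(\zeta)=\|P\bar\psi(\zeta)\|_N^2-N^{-1}\sum_iP_{ii}|\bar\psi_i(\zeta)|^2.$$

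We have $\sum_iP_{ii}\le\delta N$. Taking $\delta\le c_1^2/(2C_1^2)$ gives

$$\tfrac12c_1^2|\zeta-\zeta^*|^2\le\bar J(\zeta)\le C_1^2|\zeta-\zeta^*|^2.$$

Let $\xi_0=\sup|\nabla(J-\bar J)|$ over the cube. Compare the minimizer $\hat\zeta$ with a grid point within $C/\sqrt N$ of $\zeta^*$. This gives

$$c|\hat\zeta-\zeta^*|^2\le C/N+\xi_0\big(|\hat\zeta-\zeta^*|+C/\sqrt N\big).$$

Thus $|\hat\zeta-\zeta^*|\le C(\xi_0+N^{-1/2})$, and Lemma 1 completes the proof. $\square$

*Proof of Theorem 1.* Let $\xi$ be the sum of the following quantities:

- $\xi_1$;
- the estimation errors in Lemma 3, over all good pairs and all $\ell$;
- the uniform deviations from their means of $N^{-1}\sum_iD_{ih}(z_i,y_i)e^{\tau y_{ij}}$ on $|\tau|\le R$, over all $h,j$;
- the uniform deviations of $N^{-1}\sum_iD_{ih}x_ie^{t\cdot x_i}$ on $[-R,R]^d$, over all $h,\mathcal I$.

There are boundedly many terms, so $\mathbb E\xi^2\le C/N$. Since $\xi$ covers every possible good selection, no sample splitting is needed.

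Suppose that $\xi\le c$, so that Lemma 2 applies. For fixed $h,j$, let $\beta(\tau)=N^{-1}\sum_i\mathbb E[D_{ih}e^{\tau y_{ij}}]$, which is bounded below on $|\tau|\le R$. When $A_i=h$,

$$y_i-(H_h+B_hE_h)z_i=B_h(s_i-E_hz_i)+\mathcal E_{ih\cdot}.$$

Multiply by $D_{ih}e^{\tau y_{ij}}$, take expectations and average over $i$. The result is $B_hf(\tau)+\beta(\tau)K'(\tau)e_j$, where $f$ is bounded and $e_j$ is the $j$th coordinate vector. Now use $|B_h^\top\hat v|\le C\xi$ and $|\hat v_j|\ge O^{-1/2}$ in (2). We obtain

$$\sup_{|\tau|\le R}|\hat K'(\tau)-K'(\tau)|\le C\xi.$$

It follows that $|\hat n(\hat t_\ell)-n(t_\ell^*)|\le C\xi$. Equations (5) and (6) then give

$$|\hat m_\ell-m_\ell|+\Big|\hat u-N^{-1}\sum_iu_i\Big|\le C\xi.$$

The target equals $(m_\ell-m_L)\cdot N^{-1}\sum_iu_i$ and lies in the truncation interval. Hence $|\hat\theta_{\ell o}-\theta_{\ell o}|\le C\xi$. When $\xi>c$, truncation gives the same inequality with a larger constant. This proves the risk bound.

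For the last assertion, the stated projection has rank at most $q+\sqrt N$. It satisfies $\|(I-P)S\|_F^2/N\le CN^{1/2-a}$, which tends to zero. $\square$

### Supplement B: Lower Bounds

We use the method of two priors (Tsybakov, 2009, Section 2.7) in its simplest form.

**Lemma 4.** Suppose that two priors on models induce the same law for the data. Let $\vartheta_+,\vartheta_-$ be numbers with $\Delta=|\vartheta_+-\vartheta_-|$. Suppose that under each prior, with probability at least $3/4$, the model lies in $\mathcal P$ and its target is within $\Delta/4$ of the corresponding $\vartheta_\pm$. Then $\mathcal R(\mathcal P)\ge\Delta/16$.

*Proof.* For any estimator and one of the two signs, $|\hat\theta-\vartheta_\pm|\ge\Delta/2$ has probability at least $1/2$. Under that prior, with probability at least $1/4$, the model lies in $\mathcal P$ and the error is at least $\Delta/4$. $\square$

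#### B.1 Proof of Theorem 2

*A signed measure that no level can detect.* The following product is an exponentially tilted version of the switching components of discrete tomography (Hajdu and Tijdeman, 2001).

Let $b$ be row $o$ of $B_\ell-B_L$, so that $b\notin V_L$. By (3), we can choose $\omega_L\perp V_L$ with $\omega_L\cdot b\ne0$. For each $j<L$, we can choose $\omega_j\perp V_j$ with $\omega_j\cdot\gamma_j\ne0$. Scale these vectors so that $|\omega_L|+2\sum_{j<L}|\omega_j|\le1$, and define

$$\Psi(x)=\big(e^{\omega_L\cdot x}-1\big)\prod_{j<L}\big(e^{\omega_j\cdot(x-\gamma_j)}-1\big)^2=\sum_s\rho(s)e^{s\cdot x}.$$

Here $\rho=\rho_+-\rho_-$ is a finitely supported signed measure on the unit ball. Recalling that $\gamma_L=0$, we read three properties from the product:

$$\Psi=0\text{ on }\gamma_j+V_j\ \ (j\le L),\qquad \nabla\Psi(\gamma_j)=0\ \ (j<L),\qquad b\cdot\nabla\Psi(\gamma_L)\ne0. \tag{8}$$

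The first property says that $\sum_s\rho(s)e^{\gamma_j\cdot s}e^{y\cdot B_js}=0$ for all $y\in\mathbb R^O$. Distinct exponentials are linearly independent, so

$$\sum_{s:\,B_js=v}\rho_+(s)e^{\gamma_j\cdot s}=\sum_{s:\,B_js=v}\rho_-(s)e^{\gamma_j\cdot s}\qquad\text{for all }j,v. \tag{9}$$

*The priors.* Let $\pi^0_{ij}\ge p$ be the probability of level $j$ at covariates $z_i$ and latent value 0. Fix a small $\varepsilon>0$. Under prior $\pm$, independently for each unit, replace $s_i^0$ by the atom $s$ with probability

$$\varepsilon\,\rho_\pm(s)\sum_k\pi^0_{ik}e^{\gamma_k\cdot s}.$$

Keep $s_i^0$ with the remaining probability.

*The data laws agree.* At latent value $s$, level $j$ has probability $\pi^0_{ij}e^{\gamma_j\cdot s}/\sum_k\pi^0_{ik}e^{\gamma_k\cdot s}$. The joint probability of replacement by $s$ and $A_i=j$ is therefore $\varepsilon\pi^0_{ij}\rho_\pm(s)e^{\gamma_j\cdot s}$.

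By (9), the event that unit $i$ is replaced, $A_i=j$ and $B_js_i=v$ has the same probability under both priors. Summing over $j$ and $v$ shows that the replacement probabilities agree as well. Unreplaced units behave identically under both priors. Hence $(A_i,B_{A_i}s_i)$ has the same law under both, and by independence so do all the data.

*The targets differ.* Let $\vartheta_\pm$ be the prior means of $\theta_{\ell o}$. By (8),

$$\Delta=\frac\varepsilon N\Big|\sum_i\sum_j\pi^0_{ij}\,b\cdot\nabla\Psi(\gamma_j)\Big|=\frac\varepsilon N\sum_i\pi^0_{iL}\,|b\cdot\nabla\Psi(0)|\ge c\varepsilon.$$

The prior variances are at most $C\varepsilon/N$. Suppose that $N\varepsilon\to\infty$. By Chebyshev's inequality, with probability tending to one, the target is within $\Delta/4$ of its mean and at most $C\varepsilon N$ units are replaced. The Gram matrix in Assumption 3 then changes by at most $C\varepsilon$. For small $\varepsilon$, that assumption holds with $2M$.

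*The spatial condition in part (a).* Take $\varepsilon=c'N^{1-2a}$ with $c'$ small. On the event just described, corresponding columns $f$ and $f^0$ of $S$ and $S^0$ satisfy

$$|f-f^0|^2\le C\varepsilon N\le M^2Nk^{1-2a}\qquad(1\le k\le N).$$

The triangle inequality gives (T$_a$) with $2M$.

*The spatial condition in part (b).* Take $\varepsilon=c'\min\{1,N^{1-2a}/\log N\}$. Since $q=1$, the replacement law is the same at every unit. Thus $\mathbb Ef$ equals $(1-\varepsilon')f^0$ plus a constant vector, where $\varepsilon'\le C\varepsilon$ is the replacement probability. On a regular graph the constant vector is orthogonal to $\phi_j$ for $j\ge2$.

The sum $\phi_j\cdot(f-\mathbb Ef)$ has independent terms bounded by $C/\sqrt N$, and its variance is at most $C\varepsilon$. Bernstein's inequality and a union bound show that, with probability tending to one,

$$\max_j|\phi_j\cdot(f-\mathbb Ef)|\le C\big(\sqrt{\varepsilon\log N}+N^{-1/2}\log N\big)\le MN^{1/2-a}.$$

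The last step uses $a<1$ and a small $c'$. This gives (D$_a$) with $2M$ for $j\ge2$. The case $j=1$ follows from the bound on the entries.

In both parts $N\varepsilon\to\infty$, so Lemma 4 gives $\mathcal R_{\ell o}\ge c\varepsilon$. $\square$

#### B.2 Proof of Theorem 4

*A common construction for (a) and (b).* Take $r=1$ for now. Fix $\eta\in(0,1/4]$ and a set $\Gamma$ containing between $N/3$ and $2N/3$ units. Put $X_i=0$ off $\Gamma$. On $\Gamma$, independently, put $X_i=-1$ with probability $\eta$ and $X_i=1$ otherwise. Independently of these, let $A_i=1$ with probability $\eta$, and let $A_i$ be uniform on the other levels otherwise. Define $X_i'=-X_i$ if $A_i=1$, and $X_i'=X_i$ otherwise.

Under the first prior, the latent variable is $X_i$, and $\mathcal Y^*_{i\ell1}=X_i$ at every level. The effect is zero.

Under the second prior, the latent variable is $X_i'$. We set $\mathcal Y^*_{i11}=-X_i'$, and $\mathcal Y^*_{i\ell1}=X'_i$ for $\ell\ne1$. All other outcomes have mean zero under both priors. The data are identical by construction.

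Given $X_i'=-1,0,1$, the odds of $A_i=1$ are $1$, $\eta/(1-\eta)$ and $\eta^2/(1-\eta)^2$, respectively. They equal $\{\eta/(1-\eta)\}^{1+X_i'}$, so Assumption 2 holds under both priors. The second effect is $-2N^{-1}\sum_iX_i'$. It concentrates around

$$-2(1-2\eta)^2|\Gamma|/N\le-1/6.$$

Latent values on and off $\Gamma$ differ by one, so their empirical variance is at least $2/9$. Assumptions 3 and 4 therefore hold for $M$ large enough in terms of $\eta$ and $L$. By Lemma 4, only the spatial condition remains to be checked.

*Part (a).* Take $\eta=1/4$. Hoeffding's inequality, applied to a uniformly random set, shows that $\Gamma$ can be chosen with

$$\max_j|\phi_j\cdot(1_\Gamma-\tfrac12\mathbf 1)|\le C\sqrt{\log N}.$$

Under either prior the latent vector has mean $\mu1_\Gamma$, for some $|\mu|\le1$. Let $S$ be that vector minus $(\mu/2)\mathbf 1$, and absorb the shift into the intercepts. Hoeffding's inequality again gives $\max_j|\phi_j\cdot S|\le C\sqrt{\log N}$ with probability tending to one. For $a<1/2$ and large $N$, this implies (D$_a$).

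For $r>1$, append $r-1$ columns of independent random signs. Give them zero logit coefficients and unit loadings on outcomes $2,\dots,r$, respectively, at every level. With probability tending to one they obey the same coefficient bound, and their normalized inner products with the other columns tend to zero.

*Part (b).* Let $\Gamma$ be an arc. Summing a geometric series gives

$$|\phi_j\cdot1_\Gamma|\le C\sqrt N/j. \tag{10}$$

Let $S$ be the latent vector. With probability tending to one, it differs from $1_\Gamma$ on at most $3\eta N$ units. Then $\|(I-P)S\|_N^2\le24\eta+C/k$. Take $\eta=\delta/48$ and $k\ge2C/\delta$.

*Part (c).* Choose $\chi$ with $\chi(s)=s-1$ on $[1/2,3/2]$ and $\chi(s)=s+1$ on $[-3/2,-1/2]$. Let $s_i^0$ be $1$ on an arc of length $\lfloor N/2\rfloor$ and $-1$ elsewhere. Put $\varepsilon=N^{1-2a}/\log N$. Draw independent uniform levels $A_i$ and standard normal variables $\nu_i$. The two priors are

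$$s_i=s_i^0+\sqrt\varepsilon\,\nu_i,\qquad \mathcal Y^*_{i\ell o}=s_i+\varepsilon1\{\ell=1\},$$

$$s_i'=s_i+\varepsilon1\{A_i=1\},\qquad \mathcal Y^*_{i\ell o}=s_i'.$$

They give identical data, and their effects are $\varepsilon$ and $0$.

Under the first prior all log-odds are zero. Under the second, Bayes' rule gives $\log(\pi_{i1}/\pi_{iL})=s_i'-s_i^0-\varepsilon/2$, and the other log-odds are zero. With probability tending to one, all latent values are within $1/2$ of $s^0_i$. The nonzero log-odds then equal $\chi(s_i')-\varepsilon/2$, and Assumptions 3 and 4 hold.

The perturbations of $s^0$ have constant means. Their centered parts are independent and sub-Gaussian with scale $C\sqrt\varepsilon$. With probability tending to one, their coefficients for $j\ge2$ are at most $C\sqrt{\varepsilon\log N}=CN^{1/2-a}$. Together with (10), this gives (D$_a$), and Lemma 4 applies. $\square$

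### Supplement C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Number the units along a Hamiltonian cycle, with indices modulo $N$, and write $(\nabla f)_i=f_{i+1}-f_i$. The explicit spectra of cycles and square tori satisfy $\lambda_j\le Cj/N$. For each column $f$ of $S$, (T$_a$) gives

$$|\nabla f|^2\le4f^\top Qf\le\frac CN\sum_{k=0}^{N-1}\sum_{j>k}(\phi_j\cdot f)^2\le CN^{2-2a}.$$

Fix $\ell$ and $o$, and abbreviate $\mu_i=\mathcal Y^*_{i\ell o}$, $\pi_i=\pi_{i\ell}$ and $D_i=D_{i\ell}$. Since $q=1$, both $\mu_i$ and $\pi_i$ are Lipschitz functions of $s_i$. Hence $|\nabla\mu|\,|\nabla\pi|\le CN^{2-2a}$.

Match each unit to the nearest unit at level $\ell$ in each direction, and average:

$$\tilde\mu_\ell=\frac1{2N}\sum_\pm\sum_{t=0}^{N-1}\sum_iD_{i\pm t}\,y_{i\pm t,o}\prod_{k=0}^{t-1}(1-D_{i\pm k}).$$

Put $\tilde\theta_{\ell o}=\tilde\mu_\ell-\tilde\mu_L$.

For a fixed sign and $t$, each summand has second moment at most $C(1-p)^t$. It is correlated with at most $2t+1$ summands. By Minkowski's inequality, the standard deviation of $\tilde\mu_\ell$ is at most

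$$CN^{-1/2}\sum_t\sqrt{(2t+1)(1-p)^t}\le CN^{-1/2}.$$

For the bias, take expectations and sum by parts in $t$. Up to an error of at most $C(1-p)^N$, the difference $\mathbb E\tilde\mu_\ell-N^{-1}\sum_i\mu_i$ equals

$$\frac1{2N}\sum_{t=1}^{N-1}\sum_i(\nabla\mu)_i\Big\{\prod_{k=1}^t(1-\pi_{i+1-k})-\prod_{k=1}^t(1-\pi_{i+k})\Big\}.$$

The term in braces is at most $(1-p)^{t-1}\sum_{k=1}^t|\pi_{i+k}-\pi_{i+1-k}|$ in absolute value. As a vector indexed by $i$, it has norm at most $t^2(1-p)^{t-1}|\nabla\pi|$. The displayed sum is therefore bounded by $C|\nabla\mu|\,|\nabla\pi|/N\le CN^{1-2a}$. $\square$

*Proof of Corollary 1.* If some $B_\ell$ has rank $r$, apply Theorem 1. If $a\ge3/4$, then (D$_a$) implies (T$_{3/4}$) after a change of constant, and Theorem 3 applies.

In the remaining case, choose logit coefficients and a contrast satisfying (3). Take $S^0=\sqrt N(\phi_2,\dots,\phi_{r+1})$. This matrix satisfies Assumption 3 and (D$_a$) with a constant independent of $N$. Theorem 2(b) gives $\sqrt N\,\mathcal R_{\ell o}\ge cN^{3/2-2a}/\log N$, which diverges for $a<3/4$. $\square$
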